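# When Strategic Waiting Is Harmless in an Inventory-Pricing System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a firm that auctions a replenishable product to a stationary Poisson stream of buyers who can wait and rebid. Each buyer keeps his value until a private deadline. The firm knows the value distribution $F$ but nothing about patience, which may be correlated with values. It runs the second-price auction and ordering policy that would be optimal if nobody could wait, and it keeps losing bids confidential. We determine when this policy is guaranteed to earn at least its no-waiting long-run average profit in every finite-state supply system with nonnegative, increasing marginal opportunity costs. Such systems include lost sales with any leadtime. Let $m=(1-F)/f$, restricted to prices above the zero-cost monopoly price. If buyers follow fixed bidding plans that reach their values, the guarantee holds if and only if $m$ is decreasing. If they can observe the inventory and bid optimally, with arbitrary discounting and risk aversion, it holds in every equilibrium if and only if $m$ is decreasing and convex. Uniform, exponential, normal and logistic values qualify. In these cases the policy is maxmin optimal among all mechanisms. The guarantees extend to continuous-time list pricing in finite-state systems, where fixed ordering costs are allowed.

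*Subject classifications:* auctions; strategic buyers; inventory control; leadtimes; robust mechanism design.

## Introduction

A firm that adjusts prices to its inventory gives buyers a reason to wait. The incentive is strongest in repeated auctions, where a buyer can bid low, lose, and try again. Most of the theory of joint pricing and replenishment assumes that this does not happen. In particular, van Ryzin and Vulcano (2004) show that a reserve-price auction with a basestock policy is optimal when replenishment is immediate and losers never return. They identify the absence of rebidding as a delicate assumption and leave positive leadtimes open.

Several questions follow. How much of the promised profit survives when buyers do wait? Must the firm estimate their patience and redesign its auction? Should it hide its inventory?

We show that, with stationary Poisson arrivals and for the usual value distributions, the entire long-run average profit survives with no redesign. The policy computed for impatient buyers earns at least as much against waiting buyers, whatever the joint distribution of values and deadlines. No mechanism can guarantee more, since the buyers might in fact be impatient. We also find the exact conditions on demand. A decreasing inverse hazard rate is the condition for buyers who follow fixed plans. Convexity is the additional condition for buyers who watch the inventory and bid optimally. The results assume that values do not decay before the deadline and that losing bids stay confidential.

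The reason is that waiting moves sales toward low prices, and the optimal policy charges low prices when inventory has a low opportunity cost. If the inverse hazard rate is decreasing, these sales carry the highest markups over that cost. The difficulty is that waiting also changes the competition in each auction and the path of the inventory, and the equilibrium cannot be computed. We prove an inequality that absorbs both effects and reduces the problem to one buyer facing an arbitrary price process.

### Literature Review

The auction we study is that of Vulcano et al. (2002) and van Ryzin and Vulcano (2004), which builds on Myerson (1981). Huh and Janakiraman (2008) add fixed ordering costs. Li (1988) and Federgruen and Heching (1999) study list prices. Buyers do not wait in any of these models.

Ignoring strategic buyers can be costly when selling to a fixed population or over a short season (Besanko and Winston 1990, Aviv and Pazgal 2008). On the other hand, Cho et al. (2009) observe numerically that waiting can benefit a seller of perishable stock. Zeithammer (2006) and Coey et al. (2020) document forward-looking bidding online.

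Optimal mechanisms are known in several models in which the firm knows how patience is distributed. Board and Skrzypacz (2016) assume a common discount rate. Pai and Vohra (2013) and Mierendorff (2016) treat private deadlines with a fixed stock. The closest models with replenishment are those of Che and Choi (2025), with Poisson supply and a common waiting cost, and Chen and Shi (2019), with a fluid stream of buyers, zero leadtime, and waiting costs determined by values.

The closest robust guarantees concern a fixed stock. Chen and Farias (2018) obtain 29% of the optimal revenue, and Chen et al. (2019) obtain $1-1/e$ with a static price. Those papers allow preferences that we exclude, and their benchmark knows the population, so their results and ours are not nested. To our knowledge, ours is the first exact maxmin result for stochastic inventory systems with unknown patience.

### Overview

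Section 1 gives the model and main theorems, and §2 proves them. Section 3 treats leadtimes, buyers without deadlines, and non-Poisson demand. Section 4 considers list prices, and §5 concludes. Two proofs are in the appendix.

### Notation

Increasing and decreasing are meant in the weak sense. We write $a^+=\max\{a,0\}$ and $\bar F=1-F$. The $j$th highest bid is $b_{(j)}$, with $b_{(0)}=\infty$ and missing bids equal to zero. Values $v_{(j)}$ are ordered in the same way.

## 1. Model Formulation and Main Results

### 1.1. Virtual Values and Markups

Values have distribution $F$ on $[0,\bar v)$, where $\bar v\le\infty$. The mean is finite, and the density $f$ is continuous and positive on $(0,\bar v)$. Define
$$m(v)=\bar F(v)/f(v),\qquad J(v)=v-m(v).$$

**Assumption 1.** *The virtual value $J$ is strictly increasing.*

This is assumed throughout. Because $\int_p^{\bar v}Jf=p\bar F(p)$, the function $J$ has a zero $v^*$ and maps $[v^*,\bar v)$ onto $[0,\bar v)$. Note that $m(v^*)=v^*$. A monopolist with unit cost $\Delta\ge0$ charges $p=J^{-1}(\Delta)$ and earns the markup $p-\Delta=m(p)$ on each sale. Its expected profit per buyer is
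$$G(p)=m(p)\bar F(p)=\int_p^{\bar v}\bar F(y)\,dJ(y).\tag{1}$$
We set $J^{-1}(\Delta)=\bar v$ for $\Delta\ge\bar v$, and $G(\bar v)=0$.

All conditions on the shape of $m$ refer to $[v^*,\bar v)$. A decreasing $m$ means that the monopolist passes on at most all of a cost increase. Convexity means that the pass-through rate increases with cost (Bulow and Pfleiderer 1983, Weyl and Fabinger 2013).

Both conditions hold for the usual distributions, truncated at zero where necessary. For uniform and exponential values, $m$ is affine. For logistic values, $m(v)=\sigma(1+e^{-(v-\mu)/\sigma})$. For normal values, and for gamma values with shape at least one, the integrand in $m(v)=\int_0^\infty f(v+t)/f(v)\,dt$ is decreasing and convex in $v$.

### 1.2. An Inventory-Pricing Model with Rebidding

**1.2.1. Model and Assumptions.** The firm begins period $t=1,2,\ldots$ in a state $x_t$ drawn from a finite set. It sells $k$ units by auction, where $k=0$ is always feasible. It then takes an action $\omega$ from a finite set and pays a cost $\gamma_t(x_t,k,\omega)$. The next state is drawn from a law depending on $(t,x_t,k,\omega)$, using randomness independent of the buyers. We call this a *supply system*.

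The market starts empty. The numbers of new buyers in different periods are independent and Poisson with mean $\lambda$. Their types $\theta$ are i.i.d. draws from a distribution $\Gamma$, the *population*. A type specifies a value $v$, a deadline $D\in\{0,1,\ldots\}$, preferences, any private randomization, and an independent uniform number used to break ties. The firm knows only that $v$ has distribution $F$.

A buyer who arrives in period $s$ wants one unit. He may bid in periods $s,\ldots,s+D$, and he leaves when he wins. Bids lie in $[0,\bar v)$, and abstaining is a bid of zero.

The *record* $\mathcal H_t$ consists of the states through period $t$, the earlier actions, and the arrival dates and types of earlier winners. A buyer's bid is a measurable function of his arrival date, his type and $\mathcal H_t$. He may therefore know the inventory, the outstanding orders, past sales and winning bids. Other buyers' losing bids are confidential, so the auction price is told only to the winners.

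We consider two kinds of behavior.

- A *planning* buyer submits a sequence of bids $b_0,\ldots,b_D$ that depends only on his type and satisfies $\max_a b_a\ge v$.
- An *informed* buyer observes any given part of the record, possibly all of it. Buying at price $p$ after waiting $a$ periods gives utility $\delta_aU(v-p)$, and not buying gives zero. Here $1=\delta_0\ge\cdots\ge\delta_D>0$, and $U:\mathbb R\to\mathbb R$ is concave and strictly increasing with $U(0)=0$. Both $\delta$ and $U$ are part of the type.

As usual in Poisson games (Myerson 1998), an *equilibrium* is a profile in which each informed buyer's strategy is optimal when he is added to the market.

**1.2.2. Discussion of the Model.** Planning describes buyers who see only their own losses and regard the market as being in steady state. Bidding one's value on the last attempt is weakly dominant. We require no other rationality of these buyers.

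Informed buyers may differ arbitrarily in deadlines, discounting and risk aversion. Their values do not decay, however, and they pay no monitoring costs. We do not prove that an equilibrium exists in general. Our result applies to every profile in which three simple deviations, listed in §2.4, are unprofitable. Every equilibrium is such a profile.

The supply system may be nonstationary, but arrivals must be stationary. The firm does not discount, except where noted in §3.3.

### 1.3. The Dynamic Program for Impatient Buyers

Suppose that all buyers are risk neutral and have $D=0$. The expected revenue of any incentive compatible, individually rational mechanism is then at most the expected sum of the winners' virtual values (Myerson 1981). As in van Ryzin and Vulcano (2004), the optimal profit solves
$$
\begin{aligned}
V_t(x)&=E\max_{0\le k\le N}\Big\{\sum_{j\le k}J(v_{(j)})+W_t(x,k)\Big\},\\
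W_t(x,k)&=\max_\omega\{-\gamma_t(x,k,\omega)+EV_{t+1}(x')\}.
\end{aligned}\tag{2}
$$
Here $N$ is the number of arrivals, $x'$ is the next state, and $W_t=-\infty$ for infeasible $k$.

For a finite horizon $T$, we take $V_{T+1}=0$. For a stationary system over an infinite horizon, we take a solution of the form $V_t=V-t\Pi^*$, assumed to exist. The constant $\Pi^*$ is then the optimal average profit.

Let $\Delta_k=W_t(x,k-1)-W_t(x,k)$ be the opportunity cost of the $k$th sale, with $\Delta_k=\infty$ if that sale is infeasible.

**Assumption 2.** *In every period and state, $0\le\Delta_1\le\Delta_2\le\cdots$.*

The *benchmark policy* sets the reserve prices $\hat v_j=J^{-1}(\Delta_j)$. It sells to the $k$ highest bidders at the price $p$, where
$$k=\max\{j\ge1:b_{(j)}>\hat v_j\},\qquad p=\max\{\hat v_k,b_{(k+1)}\},$$
and $k=0$ if the set is empty. It then takes an action attaining $W_t(x,k)$. The policy does not identify buyers or remember their bids.

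In the steady state of van Ryzin and Vulcano's model, with unit cost $c$ and basestock level $z^*$, we have $\Delta_j=c$ for $j\le z^*$. The benchmark policy is then their basestock, reserve-price-auction policy.

Let $\Pi_T$ be the policy's expected profit in periods $1,\ldots,T$ when buyers can wait. Define its *shortfall* as
$$L_T=V_1(x_1)-EV_{T+1}(x_{T+1})-\Pi_T .$$
With horizon $T$, this is the impatient optimum minus the actual profit. With an infinite horizon, it is $T\Pi^*-\Pi_T+O(1)$.

### 1.4. Main Theorems

**Theorem 1.** *Suppose that Assumption 2 holds and $m$ is decreasing. For every population of planning buyers,*
$$L_T\le\lambda v^*E\min\{D,T\}.\tag{3}$$

**Theorem 2.** *Suppose that Assumption 2 holds and $m$ is decreasing and convex. Then (3) holds for every population of informed buyers, in every equilibrium.*

The bound does not depend on the supply system. It is $o(T)$ by dominated convergence, and it is bounded if $ED<\infty$.

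**Corollary 1.** *In a stationary system, under the conditions of either theorem,*
$$\liminf_{T\to\infty}\Pi_T/T\ge\Pi^*.$$
*No mechanism guarantees more over all populations. The benchmark policy is therefore maxmin optimal for average profit.*

The second assertion holds because one possible population consists of risk-neutral buyers with $D=0$. The next theorem shows that the conditions on demand cannot be weakened.

**Theorem 3.** *(i) If $m$ is not decreasing, there are a stationary system satisfying Assumption 2 and a population with $D\le1$ for which $\lim\Pi_T/T<\Pi^*$. The buyers follow plans, and these plans also form an equilibrium of informed buyers.*

*(ii) If $m$ is not convex, the same loss occurs for some such system, population and equilibrium of informed buyers.*

## 2. Analysis of the Benchmark Policy

We first bound the profit of one auction under arbitrary bids. We then reduce the dynamic problem to a single buyer, and treat each kind of buyer in turn.

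### 2.1. A One-Period Inequality

Fix a period and a state. Given the bids, define the *threshold*
$$P=\min\{b_{(k)},\hat v_{k+1}\}\in[v^*,\bar v].$$
An additional buyer wins exactly when he outranks the $k$th winner or bids more than $\hat v_{k+1}$. Thus he wins if he bids above $P$ and loses if he bids below $P$. If he wins, he pays $P$. If he loses, the set of winners is unchanged.

Define the auction's margin and its expected value with impatient buyers by
$$M=kp-\sum_{j\le k}\Delta_j,\qquad H=E\sum_{j\le N}\big(J(v_{(j)})-\Delta_j\big)^+ .$$
By Assumption 2, $V_t(x)=W_t(x,0)+H$. We read $k\,m(p)$ as zero when $k=0$.

**Lemma 1.** *Suppose that, for each $y\ge v^*$, the number of bids above $y$ has a Poisson distribution, with any finite mean. Then*
$$EM+\lambda EG(P)\ge H+E[k\,m(p)].\tag{4}$$
*The inequality also holds for exactly $n\ge1$ i.i.d. bids. In that case $\lambda=n$, $H$ is computed with $N=n$, and $P$ is computed from $n-1$ of the bids.*

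**Proof.** For $y\in[v^*,\bar v)$, let $B(y)$ be the number of bids above $y$, and let $S(y)=|\{j:\hat v_j\le y\}|$.

If $P>y$, then $B(y)\ge k\ge S(y)$. If $P\le y$, there are two cases. Either $b_{(k)}\le y$, so that $B(y)<k\le S(y)$, or $\hat v_{k+1}\le y$, so that $B(y)\le k<S(y)$. Hence
$$P\le y\iff B(y)<S(y).\tag{5}$$

Now let $k\ge1$. If $p\le y$, then $B(y)\le k\le S(y)$. If $p>y$, either $b_{(k+1)}>y$ or $\hat v_k>y$, and in both cases $B(y)>S(y)$. Since $p=m(p)+J(p)$ and $\hat v_k\le p\le\hat v_{k+1}$,
$$M-k\,m(p)=\sum_{j\le k}[J(p)-J(\hat v_j)]=\int_{v^*}^{\bar v}S(y)\mathbf 1\{B(y)>S(y)\}\,dJ(y).\tag{6}$$
The integrand is read as zero when $S(y)=\infty$. Both sides of (6) vanish when $k=0$.

Let $Y_\mu$ be Poisson with mean $\mu$, and put $\psi_S(\mu)=E\min\{Y_\mu,S\}$. Writing each term of $H$ as $\int\mathbf 1\{\hat v_j\le y<v_{(j)}\}\,dJ(y)$ gives
$$H=\int_{v^*}^{\bar v}\psi_{S(y)}(\lambda\bar F(y))\,dJ(y).\tag{7}$$

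The derivative $\psi_S'(\mu)=\Pr(Y_\mu<S)$ is decreasing, so $\psi_S$ is concave. Also, $E[Y_\mu;Y_\mu\le S]=\mu\Pr(Y_\mu<S)$. The tangent to $\psi_S$ at $\mu$ therefore gives, for every $\nu\ge0$,
$$\psi_S(\nu)\le S\Pr(Y_\mu>S)+\nu\Pr(Y_\mu<S).\tag{8}$$
Apply (8) with $S=S(y)$, $\mu=EB(y)$ and $\nu=\lambda\bar F(y)$, and integrate against $dJ$. By (5)–(7),
$$H\le E[M-k\,m(p)]+\lambda E\int_P^{\bar v}\bar F\,dJ .$$
By (1), this is (4).

For $n$ i.i.d. bids, take $Y_\mu$ binomial with parameters $(n,\mu/n)$, and let $Y'_\mu$ be binomial with parameters $(n-1,\mu/n)$. Then $\psi_S'(\mu)=\Pr(Y'_\mu<S)$ and $E[Y_\mu;Y_\mu\le S]=\mu\Pr(Y'_\mu<S)$. The same argument applies, with $Y'_\mu$ in the last term of (8). ∎

### 2.2. Reduction to a Single Buyer

We use the Mecke equation (Last and Penrose 2017, Chapter 4). For a Poisson process $\Xi$ with intensity $\mu$ and a measurable $\phi\ge0$, it states that
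$$E\sum_{w}\phi(w,\Xi\setminus w)=\int E\phi(w,\Xi)\,\mu^k(dw),$$
where the sum is over ordered $k$-tuples of distinct points of $\Xi$.

**Lemma 2.** *Under any strategies, conditional on $\mathcal H_t$, the period-$t$ bids form a Poisson process with finite intensity.*

**Proof.** Represent a buyer by $(s,\theta)$. Let $\Xi_t$ be the buyers who have arrived by $t$ and have not won earlier. Those past their deadlines bid zero. We show by induction that $\Xi_t$ is Poisson given $\mathcal H_t$. This holds for $t=1$.

Given $\mathcal H_t$, bids and tie-breaking numbers are fixed functions of $(s,\theta)$, and they rank the buyers strictly almost surely. Consider a list $w=(w_1,\ldots,w_k)$ in decreasing rank, whose last bid exceeds $\hat v_k$. Let $C(w)$ be the set of potential buyers who outrank $w_k$ or bid above $\hat v_{k+1}$. For the empty list, only the second condition applies.

The winners are $w$ exactly when $w\subset\Xi_t$ and no other member of $\Xi_t$ lies in $C(w)$. By the Mecke equation, the conditional law of $\Xi_t\setminus w$ given these winners is that of $\Xi_t$ conditioned to have no point in $C(w)$. This is a Poisson process on the complement of $C(w)$.

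The supply randomness and the new arrivals are independent of this process, which completes the induction. The bids are a measurable image of $\Xi_t$, so they are Poisson as well. ∎

Let $P_t$ be the threshold in period $t$ of the actual market, in which buyers wait. Add a buyer $(s,\theta)$ to this market. Until he wins, he changes neither the record nor anyone's bid. Let $\tau=\tau(s,\theta)$ be the period in which he wins, with $\tau=\infty$ if he never does. He pays $P_\tau$. Define
$$g_T(\theta)=\sum_{t=1}^TE[m(P_t);P_t<v]-\sum_{s=1}^TE[m(P_{\tau(s,\theta)});\tau(s,\theta)\le T].\tag{9}$$
The first sum is the markup this type would pay if he were impatient and faced the actual thresholds. The second is the markup he does pay.

**Proposition 1.** *If Assumption 2 holds and $m$ is decreasing, then under any strategies,*
$$L_T\le\lambda\int g_T(\theta)\,\Gamma(d\theta).$$

**Proof.** Given the outcome of the period-$t$ auction, the current profit plus the expectation of $V_{t+1}(x_{t+1})$ equals
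$$k_tp_t+W_t(x_t,k_t)=M_t+V_t(x_t)-H_t .$$
Summing over periods gives $L_T=\sum_tE(H_t-M_t)$. By Lemmas 1 and 2,
$$L_T\le\lambda\sum_{t\le T}EG(P_t)-\sum_{t\le T}E[k_t\,m(p_t)].$$
Both sums are finite because $m\le v^*$.

Since $v$ has distribution $F$, the first term is $\lambda$ times the $\Gamma$-integral of the first sum in (9). The second term adds $m(\text{price})$ over all buyers who win by period $T$. By the Mecke equation with $k=1$, it is $\lambda$ times the $\Gamma$-integral of the second sum in (9). ∎

It remains to prove that, for each type,
$$g_T(\theta)\le v^*\min\{D,T\}.\tag{10}$$
We will use nothing about the law of $(P_t)$, which need not be stationary. If $v\le v^*$, the first sum in (9) is zero. We may therefore assume $v>v^*$.

### 2.3. Proof of Theorem 1

Fix $z\in(0,v^*)$. Since $m$ is continuous and decreasing, the set of $p\in[v^*,v)$ with $m(p)>z$ is an interval $[v^*,y)$ with $y\le v$. Let $a\le D$ be the first age at which the plan bids at least $y$.

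Suppose that $P_{s+a}<y$. If the buyer who arrives in period $s$ wins before $s+a$, he pays at most his bid, which is below $y$. Otherwise he wins in period $s+a$ and pays $P_{s+a}<y$. In both cases the markup exceeds $z$. Because $a$ does not depend on $s$,
$$\sum_{s=1}^T\Pr(\tau\le T,\ m(P_\tau)>z)\ge\sum_{t=a+1}^T\Pr(P_t<y)\ge\sum_{t=1}^T\Pr(P_t<v,\ m(P_t)>z)-\min\{D,T\}.$$
Integrating over $z\in(0,v^*)$ gives (10). ∎

### 2.4. Proof of Theorem 2

An informed buyer's bids are correlated with the thresholds, so the preceding argument fails. We instead split the markup into two parts. We compare one with the arrival period and the other with the deadline period.

Fix a buyer with $s+D\le T$. Let $X=v-P_\tau$ if he buys, and $X=0$ otherwise. Let $X_0=(v-P_s)^+$. We consider three deviations.

*Capping every bid at $v$.* This removes all purchases at prices above $v$ and preserves all purchases at prices below $v$. Optimality therefore implies $X\ge0$ almost surely.

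*Raising the last bid to at least $v$.* This never hurts. It strictly helps whenever he would not have bought and $P_{s+D}<v$. Hence
$$\Pr(\tau\le s+D)\ge\Pr(P_{s+D}<v).\tag{11}$$

*Raising the first bid to at least $v-d$, for a constant $d\in[0,v]$.* Later bids are left unchanged. Let $A$ be the event that the original first bid loses and the raised bid wins. The outcome changes only on $A$. Since $\delta_a\le1$ and $X\ge0$, optimality gives
$$E[U(X_0);A]\le E[U(X);A].\tag{12}$$
On $A$ we have $X_0\ge d$, so (12) yields
$$E[(U(X_0)-U(d))^+;A]=E[U(X_0)-U(d);A]\le E[(U(X)-U(d))^+;A].$$
Outside $A$, either the original first bid wins and $X=X_0$, or both bids lose and $X_0\le d$. Consequently,
$$E(U(X)-U(d))^+\ge E(U(X_0)-U(d))^+\quad\text{for all }d\in[0,v].\tag{13}$$

Now define $\chi(x)=m(v-x)-m(v)$ on $[0,v-v^*]$, an interval that contains $X$ and $X_0$. Both $\chi$ and $U^{-1}$ are continuous, increasing, convex, and zero at zero. So is $\chi\circ U^{-1}$. It is therefore a uniform limit of nonnegative finite combinations of the functions $z\mapsto(z-U(d))^+$. By (13),
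$$E\chi(X)\ge E\chi\big((v-P_s)^+\big).\tag{14}$$

The actual and impatient markups decompose as
$$m(P_\tau)\mathbf 1\{\tau<\infty\}=\chi(X)+m(v)\mathbf 1\{\tau<\infty\},$$
$$m(P_t)\mathbf 1\{P_t<v\}=\chi\big((v-P_t)^+\big)+m(v)\mathbf 1\{P_t<v\}.$$
Sum (11) and (14) over $s\le T-D$, and drop the nonnegative contributions of later arrivals. The second sum in (9) is then at least
$$\sum_{t=1}^{T-D}E\chi\big((v-P_t)^+\big)+m(v)\sum_{t=D+1}^T\Pr(P_t<v).$$
Relative to the first sum in (9), each of these sums omits $\min\{D,T\}$ terms. The omitted terms are at most $v^*-m(v)$ and $m(v)$, respectively. This proves (10). ∎

The argument is type by type. Theorem 2 therefore also covers populations that mix planning and informed buyers.

### 2.5. Proof of Theorem 3

Let $(y_t)$ be an irreducible Markov chain on finitely many prices in $[v^*,\bar v)$. Suppose that the firm can supply any number of units in period $t$ at unit cost $J(y_t)$ and cannot store them.

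A stationary solution of (2) exists by irreducibility, and $\Delta_j=J(y_t)$ for all $j$. Thus Assumption 2 holds. The benchmark auction reduces to the posted price $y_t$, buyers do not affect one another, and each sale earns $m(y_t)$. All buyers below are risk neutral. Those not mentioned have $D=0$ and bid their values.

(i) Choose prices $y'<y''$ with $m(y')<m(y'')$, and let $y_t$ be i.i.d. and uniform on these two prices. Give buyers with $v>y''$ the deadline $D=1$ and $\delta_1=1$. Bidding $(y'+y'')/2$ and then $v$ is optimal for them, whether or not they observe the state. They pay $y'$ with probability $3/4$ instead of $1/2$. The average profit is
$$\Pi^*-\tfrac14\lambda\bar F(y'')\,[m(y'')-m(y')]<\Pi^*.$$

(ii) A continuous function that is not convex is not midpoint convex. Hence there are $y$, $d>0$ and $q\in(1/2,1)$ such that $y\pm d\in[v^*,\bar v)$ and
$$\kappa=m(y)-q\,m(y-d)-(1-q)\,m(y+d)>0.$$
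From $y$, let the price move to $y-d$ with probability $q$ and to $y+d$ otherwise. From either extreme, let it return to $y$ with probability $\varepsilon$ and otherwise stay.

Fix a nondegenerate compact interval $I\subset(y+d,\bar v)$. Buyers with $v\in I$ observe the state and have $D=1$ and $\delta_1=\delta$. Choose $\delta<1$ close to one, and then $\varepsilon>0$ small, so that for all $v\in I$,
$$\delta\,[v-y+(2q-1)d]>v-y,\qquad \delta\,[v-y-d+\varepsilon d]<v-y-d .$$
These buyers wait when they arrive at price $y$, and they buy at once at either extreme. If $\pi>0$ is the stationary probability of $y$, the average profit is $\Pi^*-\lambda\pi\kappa\Pr(v\in I)<\Pi^*$. ∎

## 3. Applications and Extensions

### 3.1. Positive Leadtimes

Consider lost sales with leadtime $\ell\ge0$, unit cost $c$, convex holding cost $h$, free disposal, and any finite cap $Z$ on the inventory position. Let $u_i$ be the stock on hand plus the orders due within $i$ periods. The state is $u=(u_0,\ldots,u_\ell)$, with $0\le u_0\le\cdots\le u_\ell\le Z$.

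After selling $k$ units, the firm chooses the total number $j\in[k,u_0]$ of units sold or discarded. It also chooses $u_{\ell+1}\in[u_\ell,Z+j]$. It pays $c\,(u_{\ell+1}-u_\ell)+h(u_1-j)$ and moves to the state $(u_1-j,\ldots,u_{\ell+1}-j)$. The case $\ell=0$ is the supply model of van Ryzin and Vulcano (2004).

**Proposition 2.** *For every $\ell$ and $Z$, this system satisfies Assumption 2 over any finite horizon. It also has a stationary solution of (2) that satisfies Assumption 2.*

The proof, in the appendix, applies the discrete convexity method of Zipkin (2008), which Pang et al. (2012) use for list prices. With a positive leadtime, reserve prices generally vary with the pipeline, so buyers gain by timing their bids. Corollary 1 shows that the firm need not add waiting buyers to its state.

### 3.2. Buyers Without Deadlines

**Proposition 3.** *In a stationary system satisfying the conditions of Theorem 2, allow some informed buyers to have $D=\infty$ and $\delta_a=\rho^a$, with a private $\rho\in(0,1)$. Then $\liminf\Pi_T/T\ge\Pi^*$ in every equilibrium.*

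The proof is in the appendix.

### 3.3. General Numbers of Buyers and Rain Checks

With zero leadtime, a small change to the auction removes the need for Poisson arrivals, convexity and confidentiality. Take the model of van Ryzin and Vulcano (2004), starting at its optimal basestock level $z^*$. The number $N$ of buyers has any distribution with finite mean, and types are i.i.d. and independent of $N$.

The firm auctions $z^*$ units with reserve $\hat c=J^{-1}(c)$. It also offers every loser a *rain check*: one unit at price $\hat c$, added to the end-of-period order and handed over on arrival.

Let buyers be risk neutral, with arbitrary preferences for earlier over later delivery. Values may now decay. A buyer's surplus from the option of a rain check is some $o(\theta)\in[0,(v-\hat c)^+]$. Later auctions offer later delivery at no lower price, so he gains nothing by returning. It is weakly dominant to bid $v-o$, and to take the rain check after losing if $o>0$.

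**Proposition 4.** *If $m$ is decreasing and buyers use these strategies, expected profit in every period is at least that of the optimal policy with impatient buyers. The guarantee thus holds for both discounted and average profit.*

**Proof.** Condition on $N=n\ge1$. The bids are i.i.d. Let $P^i\ge\hat c$ be the threshold computed without buyer $i$. By Lemma 1,
$$EM-H\ge\sum_iE[m(P^i);i\text{ wins}]-\sum_iE[m(P^i);P^i<v_i].$$
If $P^i<v_i$ and buyer $i$ loses, then $o_i>0$ and he takes a rain check. This earns $\hat c-c=m(\hat c)\ge m(P^i)$. The expected margin including rain checks is therefore at least $H$. The holding cost remains $h(z^*)$. ∎

## 4. List-Price Policies

### 4.1. Dynamic List Prices

When buyers arrive one at a time, opportunity costs need not be increasing. Let arrivals be Poisson with rate $\lambda$ in continuous time. Consider a finite-state system operated under its optimal average-profit policy for impatient buyers.

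Between sales, the state jumps from $x$ to $x'$ at rate $q(x,x')$, using randomness independent of the buyers. Costs accrue at the expected rate $\gamma(x)$. A sale costs $c(x)$ and moves the state to $\sigma(x)$. Ordering decisions are included in these data. We assume the optimality equation
$$\Pi^*=-\gamma(x)+\sum_{x'}q(x,x')[V(x')-V(x)]+\lambda G(P(x)),\tag{15}$$
where the posted price is $P(x)=J^{-1}(\Delta(x))$ and
$$\Delta(x)=c(x)+V(x)-V(\sigma(x))\ge0 .$$
We set $\Delta(x)=\infty$ if no sale is possible. This formulation allows fixed ordering costs, phase-type leadtimes, make-to-stock queues and reusable resources.

A buyer visits at ages $0=a_0<\cdots<a_n=D$ determined by his type. A planning buyer has a type-dependent limit price for each visit, the largest being at least $v$, and buys when the price is below that limit. An informed buyer sees the current price and any part of the history of states and sales. His utility from buying at visit $i$ is $\delta_iU(v-p)$, as before.

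**Theorem 4.** *In this system,*
$$\Pi_T\ge T\Pi^*-(\max V-\min V)-\lambda v^*E\min\{D,T\}.$$
*This holds for planning buyers if $m$ is decreasing. It holds in every equilibrium of informed buyers if $m$ is decreasing and convex.*

**Proof.** Write $P_t=P(x_t)$. Almost surely, no two visits coincide. A sale at price $P$ changes cumulative profit plus $V$ by $P-\Delta=m(P)$. Compensating the other jumps and using (15) gives
$$\Pi_T+EV(x_T)-V(x_0)=T\Pi^*+E\sum_{\text{sales by }T}m(\text{price})-\lambda\int_0^TEG(P_t)\,dt .$$
An added buyer affects nothing until he buys. By the Mecke equation, the last two terms together equal $-\lambda\int g_T\,d\Gamma$, where $g_T$ is (9) with time integrals in place of sums.

The arguments of §§2.3 and 2.4 use only the buyer's decisions at his visits and a shift of the arrival time by a fixed age. They apply with bids read as limit prices, and they again give (10). ∎

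### 4.2. Comparison with Auctions

A list-price policy can guarantee no more than it earns from impatient buyers. Under the conditions of Corollary 1 or Proposition 4, the auction guarantees all of its own impatient-buyer profit. The advantage of auctions computed with impatient buyers is therefore a lower bound on their advantage in guaranteed profit. Under these conditions, fear of rebidding gives a worst-case planner no reason to prefer a fixed price.

## 5. Conclusions

With stationary Poisson arrivals, confidential losing bids and values that persist until the deadline, the curvature of demand determines whether a firm can safely ignore strategic waiting. A decreasing inverse hazard rate protects the benchmark policy against buyers who follow fixed plans. A decreasing, convex one protects it against buyers who watch the inventory and optimize. Both conditions are necessary for a guarantee across all supply systems of the kind we study.

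The guarantee concerns the worst case, and a firm that knows the distribution of patience may earn more. Public auction prices, decaying values and non-Poisson arrivals remain open when leadtimes are positive.

## Appendix

**Proof of Proposition 2.** We use standard properties of $L^\natural$-concave functions on integer vectors, extended by $-\infty$ outside their domains (Murota 2003, Chapter 7).

- The class contains concave functions of one coordinate or of the difference of two coordinates, including interval constraints on these quantities.
- It is closed under nonnegative combinations, pointwise limits and partial maximization.
- If $V$ belongs to it, so does $(u,j)\mapsto V(u-j\mathbf 1)$.
- Its members are concave in each coordinate.

Suppose that $V_{t+1}$ is $L^\natural$-concave, as $V_{T+1}=0$ is on the state space. Then $W_t(u,k)$ is the maximum over $(j,u_{\ell+1})$ of
$$-c\,(u_{\ell+1}-u_\ell)-h(u_1-j)+V_{t+1}(u_1-j,\ldots,u_{\ell+1}-j),$$
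subject to constraints on coordinates and their differences. Hence $W_t$ is $L^\natural$-concave in $(u,k)$, and in particular concave in $k$. It is decreasing in $k$ because increasing $k$ only tightens the constraint $j\ge k$. This is Assumption 2.

The sum of virtual values in (2) is concave in $k$. Maximizing over $k$ and taking expectations shows that $V_t$ is $L^\natural$-concave, which completes the induction.

The same induction and value iteration show that the $\alpha$-discounted value function $V_\alpha$ is $L^\natural$-concave. Optimal expected one-period profits are bounded, so $(1-\alpha)V_\alpha$ is bounded uniformly in $\alpha$.

Any state $u'$ can be reached from any state $u$ in $2\ell+2$ periods without sales: first empty the system by discarding, then place the required orders. Thus $V_\alpha(u)\ge-C+\alpha^{2\ell+2}V_\alpha(u')$ for a constant $C$. It follows that $V_\alpha-V_\alpha(0)$ is bounded uniformly in $\alpha$.

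Along a subsequence $\alpha\uparrow1$, we have $V_\alpha-V_\alpha(0)\to V$ and $(1-\alpha)V_\alpha(0)\to\Pi^*$. Passing to the limit in the discounted equation gives a stationary solution of (2). The function $V$ is $L^\natural$-concave, so Assumption 2 holds. ∎

**Proof of Proposition 3.** Proposition 1 does not use finite deadlines. Fix $\eta\in(0,v^*)$, an integer $K\ge1$, and a type with $D=\infty$ and $v>v^*$. As before, $X\ge0$. Put $X^K=X\mathbf 1\{\tau<s+K\}$.

Purchases after $K$ or more periods contribute at most $\rho^KU(v)$ to expected utility. Thus (12) and (13) hold with $X^K$ in place of $X$, up to that additive error. Approximating $\chi\circ U^{-1}$ as in §2.4 gives
$$E\chi(X^K)\ge E\chi\big((v-P_s)^+\big)-e_K,\tag{16}$$
where $e_K\to0$ and $e_K$ does not depend on $s$.

Next, raising the bid in period $t\ge s$ to at least $v-\eta$ cannot be profitable. Therefore
$$U(\eta)\Pr(\tau>t,\ P_t<v-\eta)\le U(v)\,E[\rho^{\tau-t};\tau>t],$$
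where $\rho^\infty=0$. The right sides sum over $t\ge s$ to at most $U(v)\rho/(1-\rho)$. Put $C=U(v)\rho/[(1-\rho)U(\eta)]$. Averaging over $t=s,\ldots,s+K-1$ gives
$$\Pr(\tau<s+K)\ge\frac1K\sum_{t=s}^{s+K-1}\Pr(P_t<v-\eta)-\frac CK.\tag{17}$$

Sum (16) and (17) over $s\le T-K+1$, and use the markup decomposition of §2.4. With $R_T(v)=v^*\sum_{t\le T}\Pr(v-\eta\le P_t<v)$, we obtain
$$g_T(\theta)\le R_T(v)+2Kv^*+T\,(e_K+v^*C/K).$$
Since $K$ is arbitrary, $\limsup_T(g_T-R_T)/T\le0$. For the other types, this follows from (10) or from $v\le v^*$.

These ratios are bounded above by $v^*$, and
$$\int R_T\,dF\le Tv^*\sup_y[F(y+\eta)-F(y)].$$
Fatou's lemma and Proposition 1 now give
$$\limsup_T L_T/T\le\lambda v^*\sup_y[F(y+\eta)-F(y)].$$
The right side tends to zero with $\eta$, because $F$ is uniformly continuous. ∎
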